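# The Exact Worst-Case Nash Gap at Stable Fixed Points of Riemannian Learning in Multi-Player Quantum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an extended Eisert–Wilkens–Lewenstein quantum game, each player mixes a finite list of unitary actions. The USMEA algorithm of Habibi and Maghsudi trains these actions by Riemannian gradient steps and weights them by a softmax at temperature $T$. Its convergence theorem does not say how much a player could gain by deviating from the limit. We determine the supremum of this gain exactly, over all linearly stable fixed points of games with any number of players, for a player with $m$ actions and payoffs in $[0,1]$. For a qubit player it equals $1$ if $m\le 3$. If $m\ge4$, it is at most $T\,W(3/(e(m-3)))$, with equality for $T\le0.6$, where $W$ is the Lambert function. In dimension $d\ge3$ with arbitrary initial states, it equals $1$ for every $m$ and $T$. If the player's own initial state is pure, the threshold is $m=d$ in every dimension. The lower bounds use auxiliary qubit players and small step sizes, and their fixed points satisfy all hypotheses of the USMEA convergence theorem.

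## I. Introduction

Learning algorithms are a common way to search for equilibria of games. Such an algorithm should settle down, and it should do so at a point that no player wants to leave. In the quantum games of Eisert, Wilkens and Lewenstein (EWL) [2], players act on a shared state by local unitaries. The action spaces are non-convex, so the first property need not imply the second.

Habibi and Maghsudi [1] introduced the extended EWL (EEWL) model and the Unitary Strategy Matrix Exponential Algorithm (USMEA). Their Theorem 7 gives spectral conditions for local convergence to a manifold of fixed points. With one action per player, their experiments find limits that are not Nash equilibria. With at least two non-equivalent actions per player, their Remark 9 states that fixed points approach a Nash equilibrium as $T\to0$. We ask for the strongest Nash guarantee that can be added to their convergence theorem.

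It is known that gradient play can have attractors that are not Nash equilibria [4], [5]. Wang and Chizat [6], [7] study methods that train both the support and the weights of a mixed strategy, and they prove local convergence to equilibria of zero-sum games. Our question is the converse one: which other points can be stable? For maximally entangled two-qubit games, Landsburg [3] wrote the payoff as a quadratic form on unit quaternions and showed that four actions represent every mixed strategy. We use his coordinates. His result does not concern learning. We know of no earlier bound on the Nash gap at stable fixed points of USMEA.

Two further ideas come from elsewhere. Our instability argument is related to the splitting of duplicated hidden units by Fukumizu and Amari [8]. Our examples use the Hautus test and observer-based feedback [10], [11]. Toonsi and Shamma [9] used such control tools to design learning rules that stabilize a given equilibrium. Here the rule is fixed, and we design a game that stabilizes a non-equilibrium.

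**Our contributions:**

- We show that, at a linearly stable fixed point, all but at most three actions of a qubit player are exact best responses. This holds for any initial state, any opponents and any positive step sizes.
- We give conditions under which auxiliary qubit players, who run USMEA themselves and play exact best responses, hold a player at prescribed critical points.
- We combine these results to find the exact worst-case Nash gap for every dimension, number of actions and temperature (Theorem 3). In dimension $d\ge3$, arbitrarily many actions can all be held at global minima of the payoff.
- We give a constant-sum two-qubit game, with two actions per player, that has an attracting fixed point with Nash gap $1/2$ at every temperature. Thus the annealing statement in [1, Remark 9] fails.

All results concern fixed points at a constant temperature. We do not claim that every game has a stable fixed point.

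Sections II–IV recall the notation, the model and the algorithm. Section V states the results, Section VI presents the two-qubit example, and Section VII concludes. All proofs are in the Supplementary Materials.

## II. Notations

### A. Quantum game notations

The Pauli matrices are $P_x,P_y,P_z$. We write $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2\in\mathbb C^d\otimes\mathbb C^2$ and $\Pi=|\Phi\rangle\langle\Phi|$. Identity factors in tensor products are omitted. Every $U\in\mathcal U(2)$ has the form
$$U=e^{i\phi}\,(q_0I+iq_1P_x+iq_2P_y+iq_3P_z),\tag{1}$$
where $q(U)\in\mathbb R^4$ is a unit vector. It is defined up to sign, and we use a smooth local choice.

The softmax is $\sigma_T(a)_j=e^{a_j/T}/\sum_k e^{a_k/T}$. For $x\ge0$, the Lambert function is defined by $W(x)e^{W(x)}=x$. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

### B. Riemannian manifold

We identify the tangent vector $XU$ at $U\in\mathcal U(d)$ with the skew-Hermitian matrix $X$ and use the metric $\langle X,Y\rangle=\operatorname{Tr}(X^\dagger Y)$. The gradient, and the Hessian at a critical point, are given by
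$$\langle\operatorname{grad}f(U),X\rangle=\tfrac{d}{dt}f(e^{tX}U)\big|_{t=0},\qquad \operatorname{Hess}f(U)[X]=\tfrac{d}{dt}\operatorname{grad}f(e^{tX}U)\big|_{t=0}.$$
The Hessian is self-adjoint.

## III. Model

**Definition 1** ([1]). An EEWL game consists of a density matrix $\rho_0$ on $\bigotimes_{i=1}^N\mathbb C^{d_i}$ and Hermitian payoff operators $R_1,\dots,R_N$. A strategy $z^{(i)}$ consists of $m_i$ actions $U^{(i)}_j\in\mathcal U(d_i)$ and a probability vector $p^{(i)}$. The players draw their actions independently and apply them to $\rho_0$. Player $i$ receives the expectation of $R_i$ in the resulting state.

**Nash gap:** Fix a profile $z$. Let $\ell^{(i)}(U)$ be the payoff of player $i$ for playing $U$ against $z^{(-i)}$, and put
$$\operatorname{gap}_i(z)=\max_{U\in\mathcal U(d_i)}\ell^{(i)}(U)-\sum_j p^{(i)}_j\,\ell^{(i)}(U^{(i)}_j).$$
The profile is an $\varepsilon$-Nash equilibrium if all gaps are at most $\varepsilon$. We focus on player 1 and write $d,m,U_j,p_j,\ell$ for that player's data. If $0\preceq R_1\preceq I$, then $\operatorname{gap}_1\le1$.

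**Classes of games:** For $d\ge2$, let $\mathcal G_d$ be the class of all EEWL games with $d_1=d$. Let $\mathcal G_d^{\rm pure}$ be the subclass in which player 1 starts in a pure state, so that $\rho_0=|0\rangle\langle0|\otimes\rho'$. Each class has a threshold $\kappa$:

| Class | $\mathcal G_d^{\rm pure}$ | $\mathcal G_2$ | $\mathcal G_d$ with $d\ge3$ |
|---|---|---|---|
| $\kappa$ | $d$ | $4$ | $\infty$ |

When $\kappa<\infty$, we attach to each action a unit vector $q(U)\in\mathbb F^\kappa$. In $\mathcal G_d^{\rm pure}$ we take $\mathbb F=\mathbb C$ and $q(U)=U|0\rangle$. In $\mathcal G_2$ we take $\mathbb F=\mathbb R$ and use (1). In both cases $U\rho_0U^\dagger$ is a real-linear function of $qq^\dagger$. Hence
$$\ell(U)=q^\dagger Qq\tag{2}$$
for a self-adjoint matrix $Q$ over $\mathbb F$ that depends on $z^{(-1)}$.

## IV. USMEA Algorithm

The block update $\mathcal T_i$ of player $i$ first moves the actions and then resets the probabilities:
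$$U^{(i)}_j\leftarrow\exp\!\big(\eta_iG^{(i)}_j\big)U^{(i)}_j,\qquad G^{(i)}_j=p^{(i)}_j\operatorname{grad}\ell^{(i)}(U^{(i)}_j),$$
$$p^{(i)}\leftarrow\sigma_T\big(\ell^{(i)}(U^{(i)}_1),\dots,\ell^{(i)}(U^{(i)}_{m_i})\big).$$
Here $\eta_i>0$, and $G^{(i)}_j$ equals the partial trace of the commutator used in [1]. The one-sweep map $\mathcal T$ is the composition of the $\mathcal T_i$ in a fixed order. As in [1, Theorem 6], a *fixed point* is a profile at which every $G^{(i)}_j$ vanishes and every $p^{(i)}$ equals its softmax.

**Definition 2.** A fixed point $z^\star$ is

1. *stable* if $D\mathcal T(z^\star)$ has no eigenvalue of modulus greater than $1$;
2. *attracting* if it lies on a submanifold $\mathcal F$ of fixed points, and the map induced by $D\mathcal T(z^\star)$ on the quotient by $T_{z^\star}\mathcal F$ has spectral radius less than $1$.

The first condition is necessary for Lyapunov stability. Since $D\mathcal T(z^\star)$ is the identity on $T_{z^\star}\mathcal F$, the second condition restates the hypotheses of [1, Theorem 7] and implies the first. We prove upper bounds for stable points and lower bounds with attracting points.

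## V. Theoretical Analysis

We first identify an instability that no opponent can remove. We then show how opponents can remove other instabilities. Together these two facts determine the worst-case gap.

**Definition 3.** Let $U_1,\dots,U_m$ be critical points of $\ell$ with weights $p_j$, and put $H_j=\operatorname{Hess}\ell(U_j)$. An *ascent mode* with rate $\lambda>0$ is a nonzero tuple $(X_1,\dots,X_m)$ such that $p_jH_jX_j=\lambda X_j$ for all $j$. It is *hidden* if
$$\sum_jp_j\,[X_j,\,U_j\rho_0U_j^\dagger]=0.$$

A hidden mode leaves the shared state unchanged to first order, so the other players cannot react to it.

**Theorem 1.** *In any EEWL game, if a fixed point has a hidden ascent mode with rate $\lambda$, then $1+\eta_1\lambda$ is an eigenvalue of $D\mathcal T$ there. In particular, the fixed point is not stable.*

**Corollary 1.** *Let $\kappa<\infty$. At a stable fixed point, at most $\kappa-1$ actions of player 1 fail to be global maximizers of $\ell$.*

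For the converse direction, let $|\psi\rangle$ be either $|0\rangle\in\mathbb C^d$ or $|\Phi\rangle\in\mathbb C^d\otimes\mathbb C^2$. For a Hermitian operator $S$ on the same space, define
$$f_S(U)=\langle\psi|U^\dagger SU|\psi\rangle,\qquad U\in\mathcal U(d).$$

**Theorem 2.** *Fix $T>0$, $m'\ge1$ and $0\prec R\prec I$. Let $U_1,\dots,U_m$ be critical points of $f_R$, with Hessians $H_j$ and weights $p=\sigma_T(f_R(U_1),\dots,f_R(U_m))$. Let $S_1,\dots,S_s$ be Hermitian. Assume that:*

1. *each $U_j$ lies on a connected submanifold $\mathcal C_j$ of critical points of $f_R$, and $\ker H_j=T_{U_j}\mathcal C_j$;*
2. *every $f_{S_a}$ vanishes on every $\mathcal C_j$;*
3. *every ascent mode satisfies $\sum_jp_j\langle\operatorname{grad}f_{S_a}(U_j),X_j\rangle\ne0$ for some $a$.*

*Then there is a game with $0\preceq R_1\preceq I$, whose other players are qubits with $m'$ actions each, and a fixed point $z^\star$ with these properties:*

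- *Player 1 uses $(U_j,p_j)_{j\le m}$ and has $\ell=f_R$.*
- *Every other player has gap $0$.*
- *The point $z^\star$ is attracting for every update order and every sufficiently small common step size.*

*The game lies in $\mathcal G_d^{\rm pure}$ if $\psi=|0\rangle$, and in $\mathcal G_d$ if $\psi=\Phi$. If the values $f_R(U_j)$ are all equal, then one game, one fixed point and one range of step sizes work for all $T>0$.*

We can now state the main result. Define
$$\Gamma_\kappa(m,T)=\begin{cases}1,&m<\kappa,\\[4pt] \displaystyle\max_{0\le g\le1}\ \frac{(\kappa-1)\,g}{\kappa-1+(m-\kappa+1)\,e^{g/T}},&m\ge\kappa.\end{cases}$$

**Theorem 3 (Exact worst-case Nash gap).** *Fix one of the classes of Section III, with threshold $\kappa$. Fix $m\ge1$ and $T>0$, and consider the games of this class with $0\preceq R_1\preceq I$.*

1. *For all positive step sizes and every update order, every stable fixed point satisfies $\operatorname{gap}_1\le\Gamma_\kappa(m,T)$.*
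2. *For every $\varepsilon>0$ and $m'\ge1$, there is such a game, whose other players are qubits with $m'$ actions each, with a fixed point at which*
$$\operatorname{gap}_1\ge\Gamma_\kappa(m,T)-\varepsilon,\qquad \operatorname{gap}_i=0\quad(i\ne1).$$
*This point is attracting for every update order and every sufficiently small common step size.*

**Corollary 2.** *Let $m\ge\kappa$ and $w=W\!\big(\frac{\kappa-1}{e(m-\kappa+1)}\big)$. For any Hermitian $R_1$, every stable fixed point satisfies*
$$\operatorname{gap}_1\le Tw\le\frac{(\kappa-1)\,T}{e\,(m-\kappa+1)}.$$
*Moreover, $\Gamma_\kappa(m,T)=Tw$ whenever $T(1+w)\le1$. In particular, if every player is a qubit with at least four actions, then every stable fixed point is a $0.61\,T$-Nash equilibrium. Every limit of such points as $T\to0$ is an exact Nash equilibrium.*

**Remark 1.** The usual softmax estimate $T\log m$ compares a player only with the $m$ actions currently in use. Corollary 2 compares the player with all unitaries, and its bound decreases like $1/m$. By Theorem 3, no finite $m$ gives exact equilibria in all games at a positive temperature.

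**Remark 2.** The failure in $\mathcal G_d$ for $d\ge3$ does not rely on spurious local maxima. In our example the $m$ actions are distinct global *minimizers* of $\ell$, and the same point is attracting at every temperature. The initial state can be taken arbitrarily close to one in which player 1 shares a single Bell pair and has no other correlation.

**Remark 3.** In the games of Theorem 3(2), the number of auxiliary players grows with $m$. Their payoff operators may have large norm, and $\rho_0$ may be mixed. The next section shows that none of this is needed for a qubit with $m\le3$.

## VI. Analysis of a Two-Qubit Example

We use an exact computation in place of numerical experiments. Consider the constant-sum game
$$\rho_0=\Pi,\qquad R_1=\Pi,\qquad R_2=I-\Pi\tag{3}$$
on two qubits. Up to a local change of basis, this is Game 1 of [1] at $\gamma=\pi/2$, with the payoff vectors replaced by $(1,0,0,0)$ and $(0,1,1,1)$.

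Let $U_j$ and $V_k$ be the actions of the two players, and put $u_j=q(U_j)$ and $v_k=q(\overline{V_k})$. Since $\langle\Phi|U\otimes V|\Phi\rangle=\frac12\operatorname{Tr}(UV^\top)$, we have
$$|\langle\Phi|U_j\otimes V_k|\Phi\rangle|^2=(u_j\cdot v_k)^2.\tag{4}$$

**Proposition 1.** *In the game (3), let $u_1,\dots,u_{m_1}$ be orthonormal, let every $v_k$ be orthogonal to all of them, and let both players use uniform weights. Let $\nu$ be the largest eigenvalue of the Gram matrix of $v_1,\dots,v_{m_2}$. If $\nu\eta_1\le\eta_2\le m_1m_2$, then this profile is an attracting fixed point for every $T>0$, and $\operatorname{gap}_1=\nu/m_2$.*

Two instances with a common step size $\eta\le3$ follow. As in [1], $r_\perp$ is the largest modulus of a non-neutral eigenvalue.

| Player 1 | Player 2 | $r_\perp$ | $\operatorname{gap}_1$ |
|---|---|---|---|
| $P_x,\ P_y$ | $I,\ P_z$ | $1-\eta^2/16$ | $1/2$ |
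| $P_x,\ P_y,\ P_z$ | $I$ | $1-\eta^2/9$ | $1$ |

In the first row, the two actions of each player produce orthogonal states. The fixed point does not move as $T\to0$, so it contradicts [1, Remark 9]. In the second row, player 1 receives $0$ and could receive $1$. With a fourth action, every stable fixed point of the same game has $\operatorname{gap}_1\le0.61\,T$.

## VII. Conclusion

We determined the best Nash guarantee that stability of USMEA provides. A qubit player needs exactly four actions, after which the worst-case gap at low temperature is of order $T/m$. A player with a pure initial state needs exactly $d$ actions. For arbitrary initial states in dimension $d\ge3$, no number of actions gives a nontrivial guarantee. It remains open to find the exact gap in all cases when there are only two players, and to treat attractors other than fixed points.

---

# Supplementary Materials

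## S-I. Proofs and Additional Results

**Lemma S-1.** *Let $q$ be either coordinate of Section III, and let $f=q^\dagger Qq$ with $Q$ self-adjoint. Fix $U$, and let $\mathcal C$ be the fibre of the map $qq^\dagger$ through $U$. There is a real-linear bijection $\iota:q^\perp\to(T_U\mathcal C)^\perp$ such that $Dq[\iota(v)]=v$ and*
$$\operatorname{grad}f(U)=\iota\big((Q-f(U))q\big).$$
*Thus $U$ is critical exactly when $q$ is an eigenvector of $Q$. In that case all points of $\mathcal C$ are critical, and*
$$\operatorname{Hess}f(U)[\iota(v)]=\iota\big((Q-f(U))v\big).$$

**Proof:** For $q=U|0\rangle$ we have $Dq[Y]=Yq$, and we set $\iota(v)=vq^\dagger-qv^\dagger$. For the coordinate (1), $Dq$ annihilates $iI$ and maps the traceless skew-Hermitian matrices bijectively onto $q^\perp$, with $\|Y\|^2=2\|Dq[Y]\|^2$. There we let $\iota$ be the inverse of this bijection. In both cases,
$$\langle\iota(v),Y\rangle=2\operatorname{Re}\big(v^\dagger Dq[Y]\big)\quad\text{for all skew-Hermitian }Y.\tag{S1}$$
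So the orthogonal complement of the image of $\iota$ is $\{Y:Dq[Y]\in\mathbb Fq\}=T_U\mathcal C$.

Since $\|q\|=1$, we have $Df[Y]=2\operatorname{Re}\big(((Q-f)q)^\dagger Dq[Y]\big)$. Together with (S1), this gives the gradient. At a critical point both $(Q-f)q$ and $Df$ vanish, so differentiating the gradient gives the Hessian. ∎

**Lemma S-2.** *Let $A$ be a real symmetric matrix and $C$ a real matrix. Suppose that $\ker C$ contains no eigenvector of $A$ with a nonnegative eigenvalue. Then there are real matrices $K,E,F$ and a number $h>0$ such that*
$$M=\begin{pmatrix}A&C^\top K\\ EC&F\end{pmatrix}$$
*is Hurwitz and all diagonal entries of $F$ equal $-h$. The matrix $K$ can be taken arbitrarily small.*

**Proof:** We use the Hautus criterion [10], [11]: if $\ker C$ contains no complex eigenvector of $A$ whose eigenvalue has nonnegative real part, then $A+LC$ is Hurwitz for some real $L$. Since $A$ is real symmetric, it is enough to test real eigenvectors. So such an $L$ exists.

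Take the observer-based controller $K=L^\top$, $E=-L$, $F=A+C^\top K+LC$. If $M$ acts on $(\xi,x)$, then in the coordinates $(\xi,x-\xi)$ it is block triangular. Its diagonal blocks are $(A+LC)^\top$ and $A+LC$, so it is Hurwitz.

Append to $x$ one uncoupled coordinate with a large negative eigenvalue, so that $\operatorname{Tr}F<0$. Let $n$ be the new size of $F$, and put $h=-\operatorname{Tr}F/n$. The function $x^\top Fx$ attains its mean value $-h$ at some unit vector. Repeating this on the orthogonal complement gives an orthonormal basis in which $F$ has constant diagonal $-h$.

Changing to this basis is a similarity of $M$. So is replacing $(K,E)$ by $(\theta K,E/\theta)$ for any $\theta>0$. ∎

**Proof of Theorem 1:** Let $\zeta$ be the tangent vector with components $X_j$ in the actions of player 1 and zero in all other variables. The function $\ell$ does not depend on $z^{(1)}$, and the gradients vanish at the fixed point. So the derivative of the action step of player 1 sends $X_j$ to
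$$X_j+\eta_1p_jH_jX_j=(1+\eta_1\lambda)X_j.$$
Each $U_j$ is critical, so $\ell(U_j)$ does not change to first order, and neither does the softmax. Hence $D\mathcal T_1\zeta=(1+\eta_1\lambda)\zeta$.

For $i\ne1$, the map $\mathcal T_i$ changes only $z^{(i)}$. The new value depends on $z^{(1)}$ only through the state $\sum_jp_jU_j\rho_0U_j^\dagger$. This state has zero derivative along $\zeta$, because the mode is hidden. Hence $D\mathcal T_i\zeta=\zeta$. The chain rule gives $D\mathcal T\zeta=(1+\eta_1\lambda)\zeta$ for every update order. ∎

**Proof of Corollary 1:** By (2) and Lemma S-1, each $q_j=q(U_j)$ is an eigenvector of $Q$ with eigenvalue $\ell(U_j)$. Let $q^\star$ be a unit eigenvector for the largest eigenvalue $\ell^\star=\max\ell$. Fix $r<\ell^\star$, and let $J=\{j:\ell(U_j)=r\}$. The softmax gives all actions in $J$ the same weight $\pi>0$.

Suppose that $\sum_{j\in J}\bar c_jq_j=0$ with $c_j\in\mathbb F$ not all zero. Put $X_j=\iota(c_jq^\star)$ for $j\in J$ and $X_j=0$ otherwise. By Lemma S-1, this is an ascent mode with rate $\pi(\ell^\star-r)$. The derivative of $\sum_jp_jq_jq_j^\dagger$ along it is
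$$\pi\sum_{j\in J}\big(c_j\,q^\star q_j^\dagger+\bar c_j\,q_jq^{\star\dagger}\big)=0.$$
Since $U\rho_0U^\dagger$ is linear in $qq^\dagger$, the mode is hidden. This contradicts Theorem 1.

So the vectors $q_j$ at each level $r<\ell^\star$ are linearly independent. Different levels are orthogonal to each other and to $q^\star$. There are therefore at most $\kappa-1$ such vectors in total. ∎

**Proof of Theorem 2:** We design a linear controller, realize it by players, and then compute the spectrum of $D\mathcal T$.

**Step 1: The controller.** Let $\mathcal N=\bigoplus_j(T_{U_j}\mathcal C_j)^\perp$, and let $A=\bigoplus_jp_jH_j$ act on $\mathcal N$. By assumption 1, $A$ is symmetric and invertible. For $\xi=(X_j)_j\in\mathcal N$, put
$$(C\xi)_a=\sum_jp_j\langle\operatorname{grad}f_{S_a}(U_j),X_j\rangle .$$
By assumption 2, $\operatorname{grad}f_{S_a}(U_j)$ is orthogonal to $T_{U_j}\mathcal C_j$. Hence
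$$C^\top u=\Big(p_j\sum_au_a\operatorname{grad}f_{S_a}(U_j)\Big)_j.\tag{S2}$$
By assumption 3, Lemma S-2 applies. Let $K,E,F,h$ be as in that lemma, with $F$ of size $n$.

**Step 2: The game.** If $\psi=|0\rangle$, put $\tau=|0\rangle\langle0|$ and $\widehat S=S$. In this case there are no anchors, and $\widetilde V=I$ below.

If $\psi=\Phi$, add two qubit players $B$ and $B'$, called *anchors*. Both have the payoff operator $\Pi_{BB'}$. For a small $\mu>0$, put
$$\tau=(1-\mu)\,\Pi_{1B}\otimes\frac{I_{B'}}2+\mu\,\frac{I_1}{d}\otimes\Pi_{BB'},\qquad \widehat S=\frac1{1-\mu}\Big(S-\mu\frac{\operatorname{Tr}S}{2d}I\Big),$$
where $\widehat S$ acts on player 1 and $B$. For $V\in\mathcal U(2)$, let $\widetilde V=V^\top\oplus I_{d-2}$. Then $(I\otimes V)|\Phi\rangle=(\widetilde V\otimes I)|\Phi\rangle$ and $\operatorname{Tr}\widehat S=\operatorname{Tr}S$. So, when player 1 plays $U$ and $B$ plays $V$, the expectation of $\widehat S$ is exactly $f_S(U\widetilde V)$.

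In both cases, add $n$ qubit players, called *controllers*, and let $\rho_0=\tau\otimes|0\rangle\langle0|^{\otimes n}$. The payoff operators of player 1 and of controller $c$ are
$$R_1=\widehat R+\sum_{a,c}K_{ac}\,\widehat S_a\otimes P_x^{(c)},$$
$$R^{(c)}=\frac{m'}2\Big[hP_z^{(c)}+P_x^{(c)}\otimes\Big(\sum_aE_{ca}\widehat S_a+\sum_{c'\ne c}F_{cc'}P_x^{(c')}\Big)\Big].$$
Since $0\prec R\prec I$, taking $\mu$ and then $K$ small gives $0\preceq R_1\preceq I$.

At $z^\star$, player 1 uses $(U_j,p_j)_j$. Every other player uses $m'$ copies of $I$ with uniform weights.

**Step 3: The fixed-point manifold.** Let $x_c$ be the expectation of $P_x^{(c)}$ under the mixed strategy of controller $c$. Let $(V_b,p^B_b)_b$ be the strategy of $B$. The controllers are in a product state with all other players, so
$$\ell(U)=\sum_bp_b^B\Big[f_R+\sum_a(Kx)_af_{S_a}\Big](U\widetilde V_b).\tag{S3}$$
Let $\mathcal F$ be the submanifold of profiles near $z^\star$ such that:

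- all probability vectors are those of $z^\star$;
- for some $V\in SU(2)$ near $I$, all actions of $B$ equal $V$ and all actions of $B'$ equal $\overline V$, up to phases;
- the $j$-th action of player 1 lies in $\mathcal C_j\widetilde V^{-1}$;
- all actions of the controllers are diagonal.

On $\mathcal F$ we have $x=0$, so $\ell(U)=f_R(U\widetilde V)$. The actions of player 1 are therefore critical. Their softmax is $p$, because $f_R$ is constant on each $\mathcal C_j$.

By assumption 2, every $\widehat S_a$ has expectation zero on $\mathcal F$. So a controller's payoff is a positive multiple of the expectation of $P_z$, and diagonal actions maximize it.

The anchors' joint initial state is $(1-\mu)I/4+\mu\Pi$. By (4), their payoff for actions $V,V'$ is
$$\frac{1-\mu}4+\mu\,\big(q(V)\cdot q(\overline{V'})\big)^2,\tag{S4}$$
which is maximal on $\mathcal F$. Thus $\mathcal F$ consists of fixed points at which all players except player 1 have gap $0$.

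**Step 4: The probabilities.** We claim that every softmax step has zero derivative at $z^\star$ in its probability output.

For $i\ne1$, all actions of player $i$ coincide and are critical. Under any perturbation their payoffs change by the same amount to first order, and the softmax ignores a common shift.

For player 1, evaluate (S3) at the $j$-th action. The first term has zero derivative, because $U_j$ is critical for $f_R$, all $\widetilde V_b$ equal $I$, and the weights $p_b^B$ sum to one. The second term has zero derivative because both $x$ and $f_{S_a}(U_j)$ vanish. This proves the claim.

Hence $D\mathcal T$ maps the whole tangent space into the subspace $\mathcal V$ of vectors with no probability components. On $\mathcal V$, with a common step size $\eta$, we have $D\mathcal T_i=I+\eta J_i$. Therefore, for every update order,
$$D\mathcal T|_{\mathcal V}=I+\eta J+O(\eta^2).$$
Here $J=\sum_iJ_i$ is the linearization of the flow $\dot U^{(i)}_j=G^{(i)}_jU^{(i)}_j$ with frozen probabilities. Each $J_i$ vanishes on $T_{z^\star}\mathcal F\subset\mathcal V$. It now suffices to show that $J$ is Hurwitz on $\mathcal V/T_{z^\star}\mathcal F$.

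**Step 5: The spectrum.** By (S4), the anchors' flow does not depend on the other players. So $J$ is block triangular, with one block for the anchors and one for the rest.

Let $\alpha_b$ and $\alpha'_b$ be the perturbations of $q(V_b)$ and $q(\overline{V'_b})$. Lemma S-1 and (S4) give
$$\dot\alpha_b=\frac\mu{m'}(\alpha'_{\rm av}-\alpha_b),\qquad \dot\alpha'_b=\frac\mu{m'}(\alpha_{\rm av}-\alpha'_b),$$
where "av" denotes the average over $b$. Phases and common shifts of all these vectors are the anchor components of $T_{z^\star}\mathcal F$. Modulo these directions, every eigenvalue is $-\mu/m'$ or $-2\mu/m'$.

For the remaining block, set the anchor perturbations to zero. Coordinates modulo $T_{z^\star}\mathcal F$ are $\xi\in\mathcal N$ and the first two Bloch coordinates $(x_{cb},y_{cb})$ of the state prepared by action $b$ of controller $c$. The number $x_c$ is the average of the $x_{cb}$. By (S2) and (S3),
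$$\dot\xi=A\xi+C^\top Kx.$$

Controller $c$ receives $\frac{m'}2\,\mathbf h_c\cdot\mathbf b$ for preparing the Bloch vector $\mathbf b$. Here $\mathbf h_c=(w_c,0,h)$, and to first order
$$w_c=(EC\xi)_c+\sum_{c'\ne c}F_{cc'}x_{c'}.$$
Each action has weight $1/m'$. So Lemma S-1 gives $\dot{\mathbf b}=\mathbf h_c-(\mathbf h_c\cdot\mathbf b)\mathbf b$. Linearizing at $\mathbf b=(0,0,1)$ yields
$$\dot x_{cb}=w_c-hx_{cb},\qquad \dot y_{cb}=-hy_{cb}.$$
Since $F_{cc}=-h$, the pair $(\xi,x)$ evolves by the Hurwitz matrix $M$ of Lemma S-2. The other coordinates, $x_{cb}-x_c$ and $y_{cb}$, have eigenvalue $-h$. Hence $z^\star$ is attracting for all small $\eta$.

The temperature entered the game and $D\mathcal T|_{\mathcal V}$ only through $p$. If the values $f_R(U_j)$ are equal, then $p$ is uniform for every $T$. This proves the last statement. ∎

**Proof of Theorem 3(1):** There is nothing to prove for $m<\kappa$. Let $m\ge\kappa$, $k=\kappa-1$ and $g_j=\max\ell-\ell(U_j)\in[0,1]$. By Corollary 1, we may order the actions so that $g_j=0$ for $j>k$. Then
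$$\operatorname{gap}_1=\frac{\sum_{j\le k}g_je^{-g_j/T}}{m-k+\sum_{j\le k}e^{-g_j/T}}.\tag{S5}$$
By its definition, $\Gamma=\Gamma_\kappa(m,T)$ is the least number such that
$$k\,(g-\Gamma)\,e^{-g/T}\le(m-k)\,\Gamma\quad\text{for all }g\in[0,1].\tag{S6}$$
Averaging (S6) over $g=g_1,\dots,g_k$ and rearranging gives $\operatorname{gap}_1\le\Gamma$. ∎

**Proof of Theorem 3(2) for $\kappa<\infty$:** For $\mathcal G_d^{\rm pure}$, take $\psi=|0\rangle$ and $|\beta_a\rangle=|a\rangle$. For $\mathcal G_2$, take $\psi=\Phi$, and let $|\beta_0\rangle,\dots,|\beta_3\rangle$ be $|\Phi\rangle,\ iP_x|\Phi\rangle,\ iP_y|\Phi\rangle,\ iP_z|\Phi\rangle$. In both cases the $\beta_a$ form an orthonormal basis, and $U|\psi\rangle=\sum_aq(U)_a|\beta_a\rangle$ up to a phase.

Choose $1>r_0>r_1>\dots>r_{\kappa-1}>0$, and put $R=\sum_ar_a|\beta_a\rangle\langle\beta_a|$. Then $f_R=q^\dagger\operatorname{diag}(r)\,q$. Let $k=\min(m,\kappa-1)$, and let $e_0,\dots,e_{\kappa-1}$ be the standard basis. Choose actions with $q(U_j)=e_j$ for $1\le j\le k$ and $q(U_j)=e_0$ for $j>k$.

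Let $\mathcal C_j$ be the fibre of $qq^\dagger$ through $U_j$. It is connected. The $r_a$ are distinct, so Lemma S-1 gives assumption 1 of Theorem 2.

As observables, take the Hermitian and anti-Hermitian parts of all $|\beta_a\rangle\langle\beta_b|$ with $a\ne b$, the latter multiplied by $i$. Up to sign, their functions $f_S$ are the real and imaginary parts of the off-diagonal entries of $qq^\dagger$. This gives assumption 2.

By Lemma S-1, an ascent mode has the form $X_j=\iota(v_j)$, where $v_j=0$ for $j>k$ and $v_j\in\operatorname{span}(e_0,\dots,e_{j-1})$ for $j\le k$. The derivative of $\sum_jp_j\,q(U_j)q(U_j)^\dagger$ along it is $Z+Z^\dagger$, with
$$Z=\sum_{j\le k}p_jv_je_j^\dagger.$$
The matrix $Z$ is nonzero and strictly upper triangular. So $Z+Z^\dagger$ has a nonzero off-diagonal entry, which gives assumption 3.

Theorem 2 now yields an attracting fixed point whose gap is (S5), with $g_j=r_0-r_j$. If $m\ge\kappa$, choose all $g_j$ close to a maximizer in the definition of $\Gamma_\kappa$. If $m<\kappa$, then $k=m$, and we choose all $g_j$ close to $1$. In both cases the gap approaches $\Gamma_\kappa(m,T)$. ∎

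**Proof of Theorem 3(2) for $\mathcal G_d$ with $d\ge3$:** We may assume $\varepsilon<1$. Take $\psi=\Phi$ and $R=\frac\varepsilon2I+(1-\varepsilon)\Pi$. Then
$$f_R=\tfrac\varepsilon2+(1-\varepsilon)|\chi|^2,\qquad \chi(U)=\langle\Phi|U|\Phi\rangle=\tfrac12(U_{00}+U_{11}).$$
Choose distinct $t_1,\dots,t_m\in(0,1)$, put $s_j=\sqrt{1-t_j^2}$, and let
$$U_j=\begin{pmatrix}0&t_j&s_j\\1&0&0\\0&s_j&-t_j\end{pmatrix}\oplus I_{d-3}.$$
These matrices are unitary and satisfy $\chi(U_j)=0$. So they are global minimizers of $f_R$, and $p_j=1/m$.

Let $Y_j=U_j\operatorname{diag}(1,1,0,\dots,0)$. This matrix is real, with $\|Y_j\|^2=2$ and $\operatorname{Tr}Y_j^2=2t_j$. At $U_j$ we have $D\chi[X]=\frac12\operatorname{Tr}(XY_j)$. The gradients of $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$ there are
$$N_j^-=\tfrac14(Y_j^\top-Y_j),\qquad N_j^+=\tfrac i4(Y_j^\top+Y_j),\qquad \|N_j^\pm\|^2=\tfrac14(1\pm t_j).$$
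They are nonzero and orthogonal. Hence the zero set of $\chi$ near $U_j$ is a submanifold $\mathcal C_j$, and
$$H_jX=2(1-\varepsilon)\big(\langle N_j^-,X\rangle N_j^-+\langle N_j^+,X\rangle N_j^+\big).$$
This gives assumption 1.

Take
$$S_1=|10\rangle\langle\Phi|+|\Phi\rangle\langle10|,\qquad S_2=-i|10\rangle\langle\Phi|+i|\Phi\rangle\langle10|.$$
Then $f_{S_1}+if_{S_2}=\sqrt2\,\overline{U_{10}}\,\chi(U)$, which gives assumption 2. At $U_j$, the gradients of $f_{S_1}$ and $f_{S_2}$ are $\sqrt2N_j^-$ and $\sqrt2N_j^+$.

The nonzero eigenvalues of $\bigoplus_jp_jH_j$ are the $2m$ numbers $(1-\varepsilon)(1\pm t_j)/(2m)$, and these are pairwise distinct. So every ascent mode moves a single action $j$, in the direction $N_j^-$ or $N_j^+$. It is detected by $S_1$ or $S_2$, respectively. This gives assumption 3.

Theorem 2 applies, with one game for all $T$. Since $\chi(I)=1$, the gap of player 1 is $1-\varepsilon$. ∎

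**Proof of Corollary 2:** The following optimization is familiar from logit pricing [12]. Put $k=\kappa-1$. Over $g\ge0$, the function $k(g-Tw)e^{-g/T}$ is maximal at $g=T(1+w)$. By the definition of $w$, its maximum is
$$kTe^{-1-w}=(m-k)\,Tw.$$
So the inequality in (S6) holds for all $g\ge0$ with $Tw$ in place of $\Gamma$. The proof of Theorem 3(1) then gives $\operatorname{gap}_1\le Tw$ without any normalization of $R_1$.

If $T(1+w)\le1$, equality occurs at a point of $[0,1]$, so $\Gamma_\kappa(m,T)=Tw$. The remaining claims follow from $W(x)\le x$, from $W(3/e)<0.61$, and from the continuity of the gaps in $z$. ∎

**Proof of Proposition 1:** Put $\xi_{jk}=u_j\cdot v_k$, and let $\mathcal F$ be the set of nearby profiles with $\xi=0$ and uniform weights. The $u_j$ are linearly independent and tangent to the sphere at each $v_k$. So $\xi$ is a submersion, and $\mathcal F$ is a submanifold.

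By (4), each per-action payoff is a constant plus a quadratic form in $\xi$. Hence $\mathcal F$ consists of fixed points, and both softmax steps have zero derivative in their probability outputs. As in Step 4 above, it remains to compute the linearized action steps in the coordinate $\xi\in\mathbb R^{m_1\times m_2}$.

By Lemma S-1, these steps are, to first order,
$$u_j\mapsto u_j+\frac{\eta_1}{m_1m_2}\sum_k\xi_{jk}v_k,\qquad v_k\mapsto v_k-\frac{\eta_2}{m_1m_2}\sum_j\xi_{jk}u_j.$$
Let $\Sigma$ be the Gram matrix of the $v_k$. Since the $u_j$ are orthonormal, one sweep in either order acts by
$$\xi\mapsto(1-\theta)\,\xi\Big(I+\frac{\eta_1}{m_1m_2}\Sigma\Big),\qquad\theta=\frac{\eta_2}{m_1m_2}\in(0,1].$$
Because $\nu\eta_1\le\eta_2$, all eigenvalues of this map lie in $[0,1-\theta^2]$. So the fixed point is attracting for every $T$.

Player 1 receives $0$. The best deviation earns the largest eigenvalue of $\frac1{m_2}\sum_kv_kv_k^\top$, which is $\nu/m_2$. ∎
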